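# Eigenvalue Growth Bounds the Rank of Laplacian Eigenvector Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LEGO algorithm estimates the tangent spaces and the intrinsic dimension of noisy data from a matrix of Laplacian eigenvector gradients. The low numerical rank of this matrix has been explained by the gradients being nearly tangent to a smooth manifold. We ask whether tangency is needed, and show that the rank is limited by the growth of the eigenvalues alone. On every domain, weighted manifold and weighted graph, and for every $N$, the geometric mean of the top $r$ singular values is bounded in weak $L^1$ by a multiple of $N^{1/r}\lambda_{N+1}^{-1/2}$. For data that are $d$-dimensional above a noise scale $\varepsilon$, the product of the top $d+1$ singular values is therefore $O(\varepsilon)$ in probability. This covers Gaussian noise around an arbitrary set and all bi-Lipschitz images of tubes. For the latter it also holds for finite samples with logarithmically many neighbors, with no sampling error term. The rate is attained in an example where the estimated tangent is wrong by a fixed angle. We also prove an entropic form of the inequality with equality for Gaussian measures.

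## 1. Introduction

Local intrinsic dimension is usually estimated by counting the large singular values of a matrix attached to each data point. In local principal component analysis (LPCA), the rows of this matrix are the displacements to nearby points. A neighborhood smaller than the noise sees the ambient dimension, so its size has to be matched to the noise level [17].

Kohli, Robertson, Mishne and Cloninger [12] proposed a different matrix. In their algorithm, Laplacian Eigenvector Gradient Orthogonalization (LEGO), the rows of $J(x)$ are the gradients at $x$ of the first $m$ eigenvectors of the graph Laplacian. In their experiments $J(x)$ has essentially $d$ nonzero singular values, even for neighborhoods on which LPCA fails. Their analysis treats a round tube about a smooth $d$-manifold, where low-frequency gradients are expected to be nearly tangent. Low rank then appears as a consequence of successful tangent estimation. The spectral analysis of noisy data in [14] and the density-based dimension estimator in [4] likewise start from a smooth manifold.

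This raises a question. *Does the low rank depend on tangency at all?* The noise amplitude may oscillate rapidly, or the clean data may have no tangent spaces. There is then no evident plane for the gradients to lie in, and no evident reason for them to share one.

The closest results come from the theory of Dirichlet forms, where the maximal rank of a matrix of gradients is called the martingale dimension. Bounds on it by the spectral dimension go back to Hino [9] for self-similar fractals, and are the subject of recent work by Chen and Murugan [3]. Eriksson-Bique and Murugan [6] showed that a map with full-rank gradient has an absolutely continuous law, and deduced that the martingale dimension is finite under sub-Gaussian heat kernel bounds. These results concern the exact rank. For a density on an open subset of $\mathbb R^p$ the martingale dimension is $p$, however thin the set. Noisy data require a bound on the sizes of the singular values that uses the spectrum at one finite scale.

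### 1.1. Our contributions

Let $s_1\ge s_2\ge\cdots$ be the singular values of $J(x)$, and let $\mu$ be the data distribution.

• *A universal inequality.* For all $r,N\ge1$ and $\tau>0$,
$$\mu\big\{(s_1\cdots s_r)^{1/r}>\tau\big\}\le \frac{C_r}{\tau}\,\frac{N^{1/r}}{\sqrt{\lambda_{N+1}}}\Big(\sum_{i\le m}\lambda_i^2\Big)^{1/2}.$$
The constant depends only on $r$, and there is no geometric hypothesis. The same inequality holds on every weighted graph (Theorem 3.1). An entropic version has a sharp constant (Theorem 3.3). As a by-product we answer a question of Kokarev [13] on Reilly's inequality for higher eigenvalues (Corollary 3.4).

• *Robustness of the rank.* For noise of scale $\varepsilon$ about $d$-dimensional data, $s_1\cdots s_r=O(\varepsilon^{r-d})$ in probability. We prove this for arbitrary clean sets (Theorem 4.1), for rough tubes (Theorem 4.2), and for the gradient estimates computed from a finite sample (Theorem 4.3). Proposition 4.4 shows that the rate is optimal for $r=d+1$, and that the rank can be right while the tangent is wrong.

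Our bounds are one-sided. They prevent noise from inflating the rank, and we do not claim matching lower bounds on $s_d$. The graph results concern LEGO's local gradient estimates before its low-pass projection, as do the gradient results of [12].

### 1.2. Organization

Section 2 describes the continuous and discrete settings. Section 3 states the inequalities, and Section 4 applies them to noisy data. The proofs are in Appendices A and B.

## 2. Dimension estimation via gradients of Laplacian eigenvectors

We treat two settings together.

**(C) Continuous.** The space $\mathcal X$ is an open subset of $\mathbb R^p$, or more generally a Riemannian manifold. The probability measure $\mu$ has a density that is locally bounded above and away from zero. We let $L\ge0$ be the self-adjoint operator of the form $\mathcal E(v)=\int|\nabla v|^2d\mu$ on $H^1(\mu)$. For the uniform measure on a domain, $L$ is the Neumann Laplacian.

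**(D) Discrete.** The set $\mathcal X$ is finite, and $P$ is a Markov matrix that is reversible for a positive probability vector $\mu$. We put $L=I-P$ and $\mathcal E(v)=\langle Lv,v\rangle_\mu$. The gradient is any rule of the form
$$\nabla v(x)=\sum_yP_{xy}\,\big(v(y)-v(x)\big)\,w_{xy},\qquad w_{xy}\in\mathbb R^p,\quad |w_{xy}|\le1. \tag{1}$$

In both settings, $0=\lambda_1\le\lambda_2\le\cdots$ are the min–max values of $L$. For $u=(u_1,\dots,u_m)$ with components in the domain of $L$, let $J_u(x)$ be the matrix with rows $\nabla u_i(x)$. We extend its singular values by zeros and put
$$g_r(J_u)=(s_1\cdots s_r)^{1/r},\qquad \|g\|_{1,\infty}=\sup_{\tau>0}\tau\,\mu\{g>\tau\}.$$
Note that $s_r\le g_r$.

The *LEGO matrix* $J$ is $J_u$ for $u=(\phi_1,\dots,\phi_m)$, where the $\phi_i$ are $L^2(\mu)$-orthonormal eigenfunctions with eigenvalues $\lambda_i$. Whenever we use it, these eigenfunctions are assumed to exist. For this choice of $u$,
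$$\int|Lu|\,d\mu\le\Lambda_m:=\Big(\sum_{i\le m}\lambda_i^2\Big)^{1/2}.$$
Given a threshold $f_{\rm var}<1$, the estimated dimension $\hat d(x)$ is the least $d'$ with $\sum_{i\le d'}s_i^2\ge f_{\rm var}\sum_is_i^2$.

On a point cloud, the gradient at $X_j$ is estimated in [12] by ridge regression on its $k_{\rm nn}$ nearest neighbors $X_i$, $i\in\mathcal N_j$:
$$\widehat\nabla v(X_j)=\sum_{i\in\mathcal N_j}\big(v(X_i)-v(X_j)\big)c_{ji},\qquad c_{ji}=(\overline X_j^T\overline X_j+\eta_jI)^{-1}(X_i-X_j). \tag{2}$$
Here $\overline X_j$ has rows $X_i-X_j$, and $\eta_j\ge0$. We write $\widehat J$ for the resulting matrix of estimated eigenvector gradients. After division by
$$\kappa(X_j)=\max_{i\in\mathcal N_j}|c_{ji}|/P_{ji},$$
rule (2) has the form (1). Every result for (D) therefore applies to $\widehat J/\kappa$.

## 3. Gradients of rank $r$ force the eigenvalue growth of dimension $r$

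Our main result is the following.

**Theorem 3.1.** *For every $r\ge1$ there is a constant $C_r$ such that, in both (C) and (D), for every $m$, every $u$ and every $N\ge1$ with $\lambda_{N+1}>0$,*
$$\|g_r(J_u)\|_{1,\infty}\le C_r\,\frac{N^{1/r}}{\sqrt{\lambda_{N+1}}}\int|Lu|\,d\mu. \tag{3}$$

In particular, suppose that the LEGO matrix has $r$ singular values larger than $\tau$ on a set of measure $\theta$. Then
$$\lambda_{N+1}\le\Big(\frac{C_r\Lambda_m}{\tau\theta}\Big)^2N^{2/r}\qquad\text{for every }N,$$
which is the growth prescribed by Weyl's law in dimension $r$. Conversely, a single eigenvalue far above this growth forces $s_r$ to be small at most points. On a graph, the right side of (3) is computable from the data up to the constant $C_r$.

**Remark 3.2.** On $(0,1)^r$ with $u_i=\cos\pi x_i$, the two sides of (3) are comparable for every $N$. Already for $r=1$, the weak norm cannot be replaced by the $L^1$ norm. Indeed, let $\mu$ have the Gaussian density $\gamma$ on $\mathbb R$, and let $u'=\zeta/\gamma$ for a smooth unimodal cutoff $\zeta$ of height one. Then $\int|Lu|\,d\mu=2$, while $\int|u'|\,d\mu=\int\zeta$ can be arbitrarily large.

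For the logarithmic average we can identify the constant. In (C), let $I_t$ be the mutual information between the positions $X_0$ and $X_t$ of the stationary diffusion with semigroup $e^{-tL}$. Jensen's inequality gives $I_t\le\log\operatorname{tr}e^{-2tL}$.

**Theorem 3.3.** *In (C), let $u_1,\dots,u_r$ be eigenfunctions of unit norm with eigenvalues $\omega_1,\dots,\omega_r>0$. For every $t>0$,*
$$\int\log\det(J_uJ_u^T)\,d\mu\le 2I_t+\sum_{i=1}^r\log\big(\omega_i(1-e^{-2\omega_it})\big). \tag{4}$$
*Equality holds for every $t$ when $\mu$ is a Gaussian measure on $\mathbb R^r$ and the $u_i$ are its standardized principal coordinates.*

An isometric immersion $u$ of a closed $d$-manifold has $g_d(J_u)=1$ and $|Lu|=d|H|$, where $H$ is the mean curvature vector. Theorem 3.1 therefore gives the following at once.

**Corollary 3.4.** *For a closed $d$-manifold $\Sigma$ immersed in any Euclidean space and every $N\ge1$,*
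$$\lambda_{N+1}\le C(d)\,N^{2/d}\Big(\frac1{\operatorname{vol}\Sigma}\int_\Sigma|H|\Big)^2.$$

The corresponding bound with $\max|H|^2$ follows from the universal inequalities of [5]. Kokarev proved a bound by the mean of $|H|^2$, with $N$ in place of $N^{2/d}$ and a constant depending on the codimension. He asked whether both losses can be removed [13, §1.3]. The corollary removes them and needs only the mean of $|H|$.

The proof of Theorem 3.1 uses optimal transport twice. First, the image under $u$ of a set where $g_r$ is large must have large volume. In (C) this step is essentially Serre's compensated integrability [20]. In (D) it adapts the discrete Alexandrov estimate of Kuo and Trudinger [16].

The second step is the main one. It turns large volume into many almost orthogonal test functions, whose total energy is controlled by the Hessian of one convex function. Integration by parts then bounds that energy by $\int|Lu|\,d\mu$, however anisotropic the gradients are. The construction uses the logarithmic Laplace transform, familiar in convex geometry [2, 10]. Averaging over a continuum of test functions follows an idea of Kröger [15].

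## 4. Robustness of the rank under rough noise

### 4.1. Arbitrary clean data

Let the clean point $Y$ have any distribution on $\mathbb R^p$. Given $Y=y$, let the observation have density $\rho_y$. We assume that the mixture $\rho=\mathbb E\rho_Y$ defines a measure $\mu$ as in (C), and that the noise satisfies a Poincaré inequality at scale $\varepsilon$:
$$\operatorname{Var}_{\rho_y}(v)\le\varepsilon^2\int|\nabla v|^2\rho_y\qquad\text{for all $y$ and all smooth $v$}. \tag{5}$$
The noise need not be centered or isotropic, and its law may depend on $y$ in any measurable way. Let $\mathcal M(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover the support of $Y$.

**Theorem 4.1.** *Assume (5), and put $\mathcal I=\mathbb E\int\rho_Y^2/\rho$. Then*
$$\|g_r(J)\|_{1,\infty}\le C_r\,\varepsilon\,\mathcal I^{1/r}\Lambda_m.$$
*Moreover:*

*(i) For $\rho_y=N(y,\varepsilon^2I_p)$, condition (5) holds and $\mathcal I\le e\,\mathcal M(\varepsilon)$, for every $p$.*

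*(ii) If $\rho_y(x)\le K\varepsilon^{-p}e^{-|x-y|/(K\varepsilon)}$ for all $x,y$, then $\mathcal I\le C(p,K)\,\mathcal M(\varepsilon)$.*

Suppose that the law of $Y$ is fixed, has infinite support, and satisfies $\mathcal M(\varepsilon)=O(\varepsilon^{-d})$. In both cases, testing with $m$ disjointly supported bumps shows that $\Lambda_m$ stays bounded as $\varepsilon\to0$. Hence $s_1\cdots s_r=O(\varepsilon^{r-d})$ in probability, whether or not $d$ is an integer. In (i) only the noise per coordinate enters. The length $\varepsilon\sqrt p$ of the noise vector may exceed the diameter of the clean data.

### 4.2. Rough tubes

Fix a smooth compact connected $d$-submanifold $B\subset\mathbb R^p$, possibly with boundary, and let $k=p-d$. Let $\mathcal T^\varepsilon$ be the interior of the union of its normal balls of radius $\varepsilon$.

A *$K$-rough tube of width $\varepsilon$* is the image $\mathcal X\subset\mathbb R^p$ of $\mathcal T^\varepsilon$ under a $K$-bi-Lipschitz map, together with a probability density within a factor $K$ of the uniform one. The map and the density may depend on $\varepsilon$ and may oscillate at every scale. In this subsection $m\ge2$ and $r$ are fixed, constants depend only on $B,K,m,r$, and $\varepsilon$ is smaller than such a constant.

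**Theorem 4.2.** *There are $C,\alpha>0$ such that every $K$-rough tube of width $\varepsilon$ satisfies*
$$\|g_r(J)\|_{1,\infty}\le C\varepsilon^{1-d/r}\qquad\text{and}\qquad\int\sum_{i>d}s_i^2\,d\mu\le C\varepsilon^\alpha\int\sum_is_i^2\,d\mu.$$

The second inequality is the concentration of explained variance observed in [12, §5]. It implies that the points with $\hat d(x)>d$ carry at most a fraction $C\varepsilon^\alpha/(1-f_{\rm var})$ of the gradient energy.

Since Theorem 3.1 holds on the graph itself, the first inequality extends to finite samples without passing through a continuum limit. Draw $X_1,\dots,X_n$ independently from $\mu$, and set $h=(k_{\rm nn}\varepsilon^k/n)^{1/p}$. We use the graph of [12, §4]: put $W_{ij}=e^{-|X_i-X_j|^2/h^2}$, let $D$ be its degree matrix, and obtain $P$ by normalizing the rows of $D^{-1}WD^{-1}$.

**Theorem 4.3.** *There is $C$ such that, for every $K$-rough tube of width $\varepsilon$ and whenever $C\log n\le k_{\rm nn}\le n\varepsilon^d$, the following holds with probability at least $1-1/n$. For all $\tau>0$ and all regularization weights $\eta_j\ge0$,*
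$$\frac1n\#\big\{j:g_r(\widehat J(X_j))>\tau\big\}\le\frac{C\varepsilon^{1-d/r}}\tau.$$
*On the same event, every local covariance matrix of LPCA has condition number at most $C$.*

Thus, on the same neighborhoods, all $p$ singular values of LPCA stay comparable while the $(d+1)$st singular value of LEGO tends to zero.

### 4.3. The rank survives when the tangent estimate fails

**Proposition 4.4.** *For every $d$ there are $K,c>0$ and $K$-rough tubes in $\mathbb R^{d+1}$, of widths $\varepsilon\to0$ and with uniform density, with the following property. For every sufficiently large fixed $m$ and all small $\varepsilon$,*
$$\mu\{s_1\cdots s_{d+1}\ge c\varepsilon\}\ge c.$$
*For $d=1$, any $m\ge3$ suffices, and the tubes have the form $\{0<z_1<\pi,\ |z_2|<\varepsilon b(z_1/\varepsilon)\}$ with $b$ smooth, positive and periodic. On a set of measure at least $c$, the leading right singular vector of $J$ then makes an angle at least $c$ with the $z_1$-axis.*

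The planar example is a straight segment with centered heteroskedastic noise in the normal direction. As the noise vanishes, the gradients become parallel to each other without becoming parallel to the segment.

## Appendix A. Proofs from Section 3

In this appendix, $C$ and $c$ are positive constants depending only on $r$. We write $\mathbb B_R$ for the closed ball of radius $R$ and $|S|$ for Lebesgue measure.

We use the following theorem of Brenier [1] and McCann [18]. If $\nu,\nu'$ are probability densities on $\mathbb R^r$ with finite second moments, then there is a convex $f$ such that $\nabla f$ pushes $\nu$ forward to $\nu'$, and
$$\nu=\nu'(\nabla f)\det D^2f\qquad\nu\text{-a.e.}$$
Here $D^2f$ is the absolutely continuous part of the distributional Hessian. If $\nu'$ is supported in $\mathbb B_R$, then $f$ can be taken $R$-Lipschitz on all of $\mathbb R^r$.

Until the last step of the proof of Theorem 3.1, we assume $m=r$. Fix $\tau>0$ and put
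$$G=J_uJ_u^T,\quad g=g_r(J_u)=(\det G)^{1/(2r)},\quad a=\int|Lu|\,d\mu,\quad A=\{g>\tau\},\quad\theta=\mu(A).$$

Let $f$ be convex and $R$-Lipschitz. In (C), if $f$ is also smooth with bounded Hessian, the chain rule gives
$$\int\operatorname{tr}\big(D^2f(u)G\big)\,d\mu=\int\nabla f(u)\cdot Lu\,d\mu\le Ra. \tag{6}$$
In (D), let $\ell_x$ be an affine function supporting $f$ at $u(x)$, and put $\delta_f(x)=\sum_yP_{xy}(f-\ell_x)(u(y))\ge0$. Since $\mu$ is stationary,
$$\int\delta_f\,d\mu=\int\nabla\ell_x\cdot Lu(x)\,d\mu(x)\le Ra. \tag{7}$$

We next define a random vector $U$. Let $X\sim\mu$. In (C), put $U=u(X)$. In (D), put $U=u(X)$ if $X\notin A$. If $X=x\in A$, let $U$ be uniform on the ellipsoid
$$E_x=\big\{\tfrac12(u+Pu)(x)+\tfrac14J_u(x)e:\ |e|\le1\big\},$$
which has volume $|\mathbb B_1|(g(x)/4)^r$. By (1), for $|e|\le1$,
$$\tfrac12(u+Pu)(x)+\tfrac12J_u(x)e=u(x)+\sum_yP_{xy}\frac{1+w_{xy}\cdot e}2\big(u(y)-u(x)\big).$$
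The right side is a convex combination of values of $u$, and the fractions in it lie in $[0,1]$. Hence
$$0\le f-\ell_x\le\delta_f(x)\quad\text{on the concentric double of }E_x. \tag{8}$$

**Lemma A.1.** *For every Borel set $S\subset\mathbb R^r$ of finite measure,*
$$\mathbb P(X\in A,\ U\in S)\le Ca\,\tau^{-2}|S|^{1/r}.$$

*Proof.* By outer regularity and monotone convergence, we may assume that $S$ is bounded, open and nonempty. Let $f$ be a $1$-Lipschitz convex function whose gradient pushes the uniform law on $S$ to the uniform law on $\mathbb B_1$. Then $\det D^2f=|\mathbb B_1|/|S|$ a.e. on $S$.

In (C), let $f_\eta$ be a mollification of $f$ at scale $\eta$. The function $\det^{1/r}$ is concave and monotone on positive semidefinite matrices. Therefore $\det D^2f_\eta\ge|\mathbb B_1|/|S|$ at all points at distance greater than $\eta$ from $S^c$. If $x\in A$ and $u(x)$ is such a point, the arithmetic–geometric mean inequality gives
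$$\operatorname{tr}\big(D^2f_\eta(u)G\big)\ge r\tau^2\big(|\mathbb B_1|/|S|\big)^{1/r}.$$
The trace is nonnegative elsewhere. Apply (6) and let $\eta\to0$.

In (D), fix $x\in A$. By (8) and convexity, $|G(x)^{1/2}\nabla(f-\ell_x)|\le4\delta_f(x)$ a.e. on $E_x$. Thus $\nabla f$ maps $E_x$ into an ellipsoid of volume $|\mathbb B_1|(4\delta_f/g)^r$, and so $|S\cap E_x|/|S|\le(4\delta_f/g)^r$. It follows that
$$\mathbb P(U\in S\mid X=x)\le\Big(\frac{16\,\delta_f(x)}{\tau^2}\Big)^r\frac{|S|}{|\mathbb B_1|}.$$
A probability is at most its own $r$th root. Take $r$th roots, integrate over $A$, and use (7). ∎

The next lemma supplies the test functions.

**Lemma A.2.** *Let $\nu$ be a compactly supported probability density on $\mathbb R^r$ bounded by $M$, and let $R>0$. There are a smooth convex $R$-Lipschitz function $F$ with bounded Hessian, and a smooth map $\psi$ from $\mathbb R^r$ to the unit sphere of a separable Hilbert space, such that*
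$$\|\psi(y')-\psi(y)\|^2\le F(y')-F(y)-\nabla F(y)\cdot(y'-y)\quad\text{for all }y,y', \tag{9}$$
$$\int\langle\psi(y_0),\psi(y)\rangle^2\,d\nu(y)\le C\,(M/R^r)^{1/2}\quad\text{for all }y_0. \tag{10}$$

*Proof.* *Construction.* Let $R'=R/(3r)$. Let $f$ be a convex $R'$-Lipschitz function whose gradient pushes $\nu$ to the uniform law on $\mathbb B_{R'}$. Its Legendre transform $f^*$ is finite in the interior of $\mathbb B_{R'}$ and infinite outside $\mathbb B_{R'}$. Define
$$\Phi(y)=\log\int e^{y\cdot\xi-f^*(\xi)}d\xi,\qquad q_y(\xi)=e^{y\cdot\xi-f^*(\xi)-\Phi(y)}.$$
Each $q_y$ is an upper semicontinuous log-concave probability density. It attains its maximum at $\nabla f(y)$ whenever this gradient exists. The function $\Phi$ is smooth, and its gradient and Hessian are the mean and covariance of $q_y$.

Put $F=3r\Phi$ and $\psi(y)=(\sqrt{q_y})^{\otimes3r}\in L^2\big((\mathbb B_{R'})^{3r}\big)$. Direct computation gives
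$$\langle\psi(y),\psi(y')\rangle=\Big(\int\sqrt{q_yq_{y'}}\Big)^{3r}=e^{-j/2},\qquad j=F(y)+F(y')-2F\big(\tfrac{y+y'}2\big).$$
Hence $\|\psi(y')-\psi(y)\|^2=2(1-e^{-j/2})\le j$. Bounding $F$ at the midpoint from below by its tangent plane at $y$ proves (9).

For (10), fix $y_0$, and for $0<\beta\le1$ let $S_\beta=\{y:\int\sqrt{q_{y_0}q_y}\ge\beta\}$. We claim that there are ellipsoids $\mathcal Y$ and $\Xi$ with
$$S_\beta\subset\mathcal Y,\qquad\nabla f(S_\beta)\subset\Xi,\qquad|\mathcal Y|\,|\Xi|\le C\beta^{-11r}. \tag{11}$$

*Normalization.* Write $q=q_{y_0}$. By John's theorem, an affine substitution $\xi=T\xi'+\xi_1$ places the convex body $\{q\ge e^{-1}\max q\}$ between $\mathbb B_1$ and $\mathbb B_r$. Make also the dual substitution $y'=T^T(y-y_0)$. Together they preserve the product of volumes in (11), so we work in the new variables and drop the primes.

Now $q_y=e^{y\cdot\xi-c_y}q$ for a constant $c_y$, and $\max q\le e/|\mathbb B_1|$. At distance $3r$ from a maximum point we have $q<e^{-1}\max q$. Log-concavity then gives
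$$q(\xi)\le Ce^{-|\xi|/(3r)}. \tag{12}$$
In particular $\int\sqrt q\le C$, and the marginal of $q$ on every subspace has density at most $C$.

*The bound on $y$.* Let $y\in S_\beta$, and consider the slab
$$E=\{\xi:|y\cdot\xi-c_y|\le\log(16/\beta^2)\}.$$
Outside $E$ we have $\sqrt{qq_y}\le\frac\beta4(q+q_y)$. Hence $\int_E\sqrt{qq_y}\ge\beta/2$, and the Cauchy–Schwarz inequality gives $\int_Eq\ge\beta^2/4$. If $y\ne0$, the slab has width $2\log(16/\beta^2)/|y|$. The bound on marginals therefore yields $|y|\le C\beta^{-3}$.

*The bound on the maximum point.* We have $\int_{\{q<t\}}q\le C\sqrt t$. For small $c$, the set $E'=E\cap\{q\ge c\beta^4\}$ therefore satisfies $\int_{E'}q\ge\beta^2/8$. By (12) it lies in $\mathbb B_{C/\beta}$. It also lies in the convex body
$$\mathcal C=\{q_y\ge c\beta^6/16\},$$
which has volume at most $C\beta^{-6}$ and contains every maximum point of $q_y$.

Since $\int_{\mathcal C}q\ge\beta^2/8$, every projection of $\mathcal C$ onto a hyperplane has $(r-1)$-volume at least $c\beta^2$. A convex body with a chord of length $l$ has volume at least $l/r$ times that of its projection along the chord, as Steiner symmetrization shows. Thus $\operatorname{diam}\mathcal C\le C\beta^{-8}$, and every maximum point of $q_y$ has norm at most $C\beta^{-8}$. This proves (11).

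*Conclusion.* In the original variables, $\nu(S_\beta)\le M|\mathcal Y|$ and also $\nu(S_\beta)\le|\Xi|/|\mathbb B_{R'}|$. The geometric mean of these bounds is at most $C\beta^{-11r/2}(M/R^r)^{1/2}$. The left side of (10) equals $\int_0^16r\beta^{6r-1}\nu(S_\beta)\,d\beta$, and (10) follows because $6r>11r/2$. ∎

*Proof of Theorem 3.1.* Let $m=r$ and write $\lambda=\lambda_{N+1}$. We may assume $\theta>0$, and then $a>0$ by Lemma A.1.

*Step 1: a density bound.* Let $\nu_0(S)=\mathbb P(X\in A,\ U\in S)$. This measure has mass $\theta$ and is absolutely continuous by Lemma A.1. Choose $V=(c\tau^2\theta/a)^r$, with $c$ so small that sets of volume at most $V$ have $\nu_0$-mass at most $\theta/4$.

The set where the density of $\nu_0$ exceeds $\theta/V$ has volume at most $V$. Remove this set, restrict to a ball large enough that mass at least $\theta/2$ remains, and normalize. We obtain a compactly supported probability measure $\nu\le(2/\theta)\nu_0$ with density at most $2/V$. Apply Lemma A.2 to $\nu$ with
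$$R=\frac{\theta\lambda}{20a}.$$

*Step 2: approximation by $N$ modes.* Let $\Psi=\psi\circ u$, and let $\mathcal E(\Psi)$ be the sum of the energies of its coordinates in an orthonormal basis.

In (C), inequality (9) gives $D\psi^TD\psi\le\frac12D^2F$, so $\mathcal E(\Psi)\le Ra/2$ by (6). In (D), inequalities (9) and (7) give
$$\mathcal E(\Psi)=\tfrac12\sum_{x,y}\mu_xP_{xy}\|\Psi(y)-\Psi(x)\|^2\le Ra/2.$$
In (D) we also have $\lambda\le2$, so (7), (8) and (9) imply
$$\mathbb E\|\psi(U)-\Psi(X)\|^2\le Ra\le2Ra/\lambda.$$
In (C) this expectation vanishes.

The spectral projection of $L$ onto $[0,\lambda)$ has rank at most $N$. Applied to $\Psi$, it produces a function with values in a subspace $\mathcal H_N$ of dimension at most $N$. The squared $L^2(\mu)$ error is at most $\mathcal E(\Psi)/\lambda$. In both settings we conclude that $\mathbb E\operatorname{dist}(\psi(U),\mathcal H_N)^2\le5Ra/\lambda=\theta/4$, and hence
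$$\int\operatorname{dist}(\psi(y),\mathcal H_N)^2\,d\nu(y)\le\tfrac12.$$

*Step 3: counting dimensions.* Let $\Pi$ be the orthogonal projection onto $\mathcal H_N$, and let $Q=\int\psi\otimes\psi\,d\nu$. By (10),
$$\tfrac14\le\big(\operatorname{tr}\Pi Q\big)^2\le N\operatorname{tr}Q^2=N\iint\langle\psi(y),\psi(y')\rangle^2d\nu\,d\nu\le CN(VR^r)^{-1/2}.$$
Thus $RV^{1/r}\le CN^{2/r}$. Substituting the values of $R$ and $V$ gives $\tau^2\theta^2\lambda\le Ca^2N^{2/r}$, which is (3).

*Step 4: general $m$.* If $m<r$, then $g_r=0$. If $m>r$, let $\Gamma$ be an $r\times m$ matrix of independent standard Gaussians, and again put $A=\{g_r(J_u)>\tau\}$. Let the columns of $O(x)$ be the top $r$ left singular vectors of $J_u(x)$. Then
$$g_r(J_{\Gamma u})\ge|\det(\Gamma O)|^{1/r}g_r(J_u),$$
and $\Gamma O(x)$ is a standard Gaussian $r\times r$ matrix.

For small $c$, each $x\in A$ therefore satisfies $g_r(J_{\Gamma u})>c\tau$ with probability at least $3/4$. By Markov's inequality, $\mu\{g_r(J_{\Gamma u})>c\tau\}\ge\mu(A)/2$ with probability at least $1/2$. Similarly, $\int|\Gamma Lu|\,d\mu\le3\sqrt r\int|Lu|\,d\mu$ with probability at least $2/3$. Fix $\Gamma$ with both properties and apply the case $m=r$ to $\Gamma u$. ∎

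*Proof of Theorem 3.3.* Write $\mathsf h$ for differential entropy. We use Fathi's form of the functional Santaló inequality [7, Theorem 1.1 and (2)]. For random vectors $U,\xi$ in $\mathbb R^r$ with densities and finite second moments,
$$\mathsf h(U)+\mathsf h(\xi)\le r\log2\pi+\max\operatorname{tr}\operatorname{Cov}(U,\xi), \tag{13}$$
where the maximum is over all couplings. It is attained when $\xi=\nabla f(U)$ with $f$ convex.

We may assume that both sides of (4) are finite. Let $U=u(X_0)+\eta Z$, where $\eta>0$ and $Z$ is a standard Gaussian vector independent of the diffusion. Put $\mathsf h_0=\mathsf h(U)-\frac r2\log2\pi e$. Given $b_1,\dots,b_r>0$, choose a convex $f$ such that $\xi=\nabla f(U)$ has law $N(0,\operatorname{diag}(b_i^2))$. Then
$$\mathsf h(\xi)=\tfrac r2\log2\pi e+\sum_i\log b_i,\qquad\mathbb E[\xi_iu_i(X_0)]\le b_i.$$

First take $b_i=1/\omega_i$. We have
$$\mathbb E\operatorname{tr}\big(D^2f(U)G(X_0)\big)\le\mathbb E[\xi\cdot Lu(X_0)]\le r. \tag{14}$$
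To justify the first inequality, let $f_R$ be the infimal convolution of $f$ with $R|\cdot|$. It equals $f$ near every point where $|\nabla f|<R$, and $|\nabla f_R|\le|\nabla f|$ a.e. Apply the identity in (6), conditionally on $Z$, to mollifications of $f_R$. Then remove the mollification and let $R\to\infty$. Since $U$ has a density, Fatou's lemma applies on the left and dominated convergence on the right.

The Monge–Ampère equation gives $\mathbb E\log\det D^2f(U)=\mathsf h(\xi)-\mathsf h(U)$. Also, $\log\det(D^2f\,G)\le\operatorname{tr}(D^2f\,G)-r$. Together with (14), these yield
$$\int\log\det G\,d\mu\le\mathsf h_0+\sum_i\log\omega_i. \tag{15}$$

Next take $b_i=(1-e^{-2\omega_it})^{-1}$, and apply (13) conditionally on $X_t$. By data processing, conditioning lowers each of the two entropies by at most $I_t$ on average. Reversibility gives $\mathbb E[U_i\mid X_t]=e^{-\omega_it}u_i(X_t)$, and $\mathbb E[\xi_iu_i(X_t)]=e^{-\omega_it}\mathbb E[\xi_iu_i(X_0)]$. Therefore
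$$\mathbb E\operatorname{tr}\operatorname{Cov}(U,\xi\mid X_t)=\sum_i(1-e^{-2\omega_it})\,\mathbb E[\xi_iu_i(X_0)]+\eta\,\mathbb E[\xi\cdot Z]\le r+O(\eta).$$
It follows that $\mathsf h_0\le2I_t+\sum_i\log(1-e^{-2\omega_it})+O(\eta)$. Combine this with (15) and let $\eta\to0$.

For $\mu=N(0,\operatorname{diag}(1/\omega_i))$ and $u_i=\sqrt{\omega_i}\,x_i$, we have $G=\operatorname{diag}(\omega_i)$ and $2I_t=-\sum_i\log(1-e^{-2\omega_it})$. So equality holds in (4). ∎

## Appendix B. Proofs from Section 4

*Proof of Theorem 4.1.* The first step is a version of the known fact that a mixture of few well-connected measures has few small eigenvalues; see, for example, [11].

Define $T:L^2(\mu)\to L^2(\operatorname{law}Y)$ by $Tv(y)=\int v\rho_y$. Its squared Hilbert–Schmidt norm is $\mathcal I\ge1$, which we may assume finite. Averaging (5) and using the density of smooth functions gives
$$\|v\|^2-\|Tv\|^2\le\varepsilon^2\mathcal E(v).$$
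Let $N=\lfloor2\mathcal I\rfloor$. If $v$ is orthogonal to the top $N$ right singular vectors of $T$, then $\|Tv\|^2\le\frac{\mathcal I}{N+1}\|v\|^2\le\frac12\|v\|^2$. Hence $\lambda_{N+1}\ge1/(2\varepsilon^2)$, and Theorem 3.1 applies.

In (i), condition (5) is the Gaussian Poincaré inequality. Partition the support of $Y$ into at most $\mathcal M(\varepsilon)$ sets $Q$ of diameter at most $\varepsilon$, discarding those of probability zero. For each of them, $\rho\ge\mathbb P(Y\in Q)\,\mathbb E[\rho_Y\mid Y\in Q]$. Let $Y_Q,Y_Q'$ be independent copies of $Y$ conditioned on $Q$. Jensen's inequality gives
$$\mathcal I\le\sum_Q\mathbb E\int\frac{\rho_{Y_Q}^2}{\rho_{Y_Q'}}=\sum_Q\mathbb E\,e^{|Y_Q-Y_Q'|^2/\varepsilon^2}\le e\,\mathcal M(\varepsilon).$$

In (ii), use $\mathbb E\rho_Y^2\le\rho\sum_Q\sup_{y\in Q}\rho_y$. Each supremum is bounded by a function with integral $C(p,K)$. ∎

*Proof of Theorem 4.2.* Trivialize the normal bundle of $B$ over finitely many coordinate cubes, and identify a ball with a cube. This covers $\mathcal X$ by a fixed number of uniformly bi-Lipschitz images of the box $(0,1)^d\times(0,\varepsilon)^k$. Near $\partial B$, one face of the box corresponds to the end of the tube. We choose the charts so that they still cover after the base cubes are shrunk away from their other faces. In each chart, $\mu$ is comparable to normalized Lebesgue measure.

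Each box has a bounded Poincaré constant, and the charts overlap in a connected pattern on sets of measure bounded below. Hence $\lambda_2\ge c$. Disjointly supported functions of the base variable give $\lambda_m\le C$.

Cut the boxes into a total of $N\le C\varepsilon^{-d}$ cells with sides between $\varepsilon$ and $2\varepsilon$. A function with mean zero on every cell satisfies $\|v\|^2\le C\varepsilon^2\mathcal E(v)$. Thus $\lambda_{N+1}\ge c\varepsilon^{-2}$, and Theorem 3.1 gives the first inequality.

In a chart, $v=\phi_i$ is a weak solution of $-\operatorname{div}(\mathbf A\nabla v)=\lambda_iwv$, with $\mathbf A$ symmetric and uniformly elliptic and $w$ bounded. It satisfies the natural boundary condition on the faces that lie in $\partial\mathcal X$. Reflect evenly and repeatedly in the $k$ thin variables, and once across the end face if there is one. We obtain a solution on a box of unit size, with the same ellipticity constants and the same normalized $L^q$ norms.

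Meyers' estimate [19] provides $q>2$, depending only on the dimension and the ellipticity, such that the interior $L^q$ norm of $\nabla v$ is bounded by the $L^2$ norms of $v$ and of the right side. Hence $\int s_1^q\,d\mu\le C$. For every $T>0$,
$$\int s_{d+1}^2\,d\mu\le2T\|g_{d+1}(J)\|_{1,\infty}+T^{2-q}\int s_1^q\,d\mu\le C\big(T\varepsilon^{1/(d+1)}+T^{2-q}\big).$$
Take $T=\varepsilon^{-1/(2d+2)}$. The second inequality follows, because $\sum_{i>d}s_i^2\le ks_{d+1}^2$ and $\int\sum_is_i^2\,d\mu=\sum_{i\le m}\lambda_i\ge c$. ∎

*Proof of Theorem 4.3.* The upper bound on $k_{\rm nn}$ says that $h\le\varepsilon$. The charts above give three facts.

- Every ball of radius $t$ has $\mu$-measure at most $Ct^p\varepsilon^{-k}$.
- A ball of radius $t\le1$ centered in $\mathcal X$ has $\mu$-measure at least $ct^d\min(1,t/\varepsilon)^k$.
- If moreover $t\le\varepsilon$, its intersection with $\mathcal X$ contains a ball of radius $ct$.

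By the relative Vapnik–Chervonenkis inequalities [8, §5.1], with probability at least $1-1/n$ every ball $E$ contains between $\frac12n\mu(E)-C_0\log n$ and $2n\mu(E)+C_0\log n$ sample points, where $C_0$ depends only on $p$. We work on this event and take $k_{\rm nn}/\log n$ sufficiently large. Recall that $nh^p\varepsilon^{-k}=k_{\rm nn}$.

*Weights.* Every $k_{\rm nn}$-nearest neighbor radius is comparable to $h$. Summing over shells shows that every degree of $W$ is comparable to $k_{\rm nn}$. Therefore $P_{ij}\asymp W_{ij}/k_{\rm nn}$, and the stationary weights are comparable to $1/n$.

*Neighborhoods.* Each nearest neighbor ball contains a ball of radius $ch$ lying in $\mathcal X$. Given any hyperplane, that ball contains a ball of radius $ch/4$ at distance at least $ch/2$ from the hyperplane. The smaller ball holds at least $c'k_{\rm nn}$ sample points. Consequently all eigenvalues of $\overline X_j^T\overline X_j$, and of its mean-centered version, are comparable to $k_{\rm nn}h^2$. This proves the assertion about LPCA. It also gives $|c_{ji}|\le C/(k_{\rm nn}h)$ for every $\eta_j\ge0$, and hence $\kappa\le C/h$.

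*Eigenvalues.* Summing over shells again gives $\mathcal E(v)\le Ch^2\operatorname{Lip}(v)^2$. Testing with the span of $m$ disjointly supported bumps yields $\Lambda_m\le Ch^2$.

Now divide each of the $N\le C\varepsilon^{-d}<n$ cells from the preceding proof into a grid of boxes with sides between $h$ and $2h$. Each box holds a number of points comparable to $k_{\rm nn}$. Points in equal or adjacent boxes satisfy $P_{ij}\ge c/k_{\rm nn}$. The graph energy therefore controls both the variance within each box and the squared differences of the averages over adjacent boxes. The Poincaré inequality on a grid with $O(\varepsilon/h)$ points per side then gives
$$\|v\|^2\le C(\varepsilon/h)^2\,\mathcal E(v)$$
for every $v$ with mean zero on each cell. Thus $\lambda_{N+1}\ge ch^2/\varepsilon^2$.

Applying Theorem 3.1 to $\widehat J/\kappa$, we obtain
$$\|g_r(\widehat J)\|_{1,\infty}\le C\cdot\frac1h\cdot\varepsilon^{-d/r}\cdot\frac\varepsilon h\cdot h^2=C\varepsilon^{1-d/r}.$$
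The stationary measure is comparable to the uniform one, so the theorem follows. ∎

*Proof of Proposition 4.4.* Let $1/\varepsilon$ be an integer, and first let $d=1$. On the rectangle $\mathcal R=\{z=x+iy:0<x<\pi,\ |y|<\varepsilon\}$, define
$$\Theta(z)=z+\tfrac\varepsilon2\sin(z/\varepsilon).$$
Since $|\Theta'-1|\le\frac12\cosh1<1$, this map is uniformly bi-Lipschitz. It sends the ends of $\mathcal R$ to vertical segments and the long sides to two symmetric periodic graphs. So $\mathcal X=\Theta(\mathcal R)$ has the stated form.

Put $M(S,T)=|1+\frac12\cos(S+iT)|^2$, and let $\overline M$ be its mean over $(0,2\pi)\times(-1,1)$. A subscript $\varepsilon$ denotes evaluation at $(x/\varepsilon,y/\varepsilon)$, and all norms use normalized Lebesgue measure. The function $v_j=\phi_{j+1}\circ\Theta$ satisfies the Neumann problem
$$-\Delta v_j=\lambda_{j+1}M_\varepsilon v_j\quad\text{on }\mathcal R.$$

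*Leading order.* Let $f_j=\sqrt2\cos jx$ for $j\ge1$. For a suitable choice of signs,
$$\lambda_{j+1}\to j^2/\overline M,\qquad\|v_j-f_j\|_2+\|\nabla(v_j-f_j)\|_2\to0. \tag{16}$$
Indeed, testing with cosines gives $\limsup\lambda_{j+1}\le j^2/\overline M$. After stretching the $y$ variable, the $v_j$ are bounded in $H^1$ of a fixed rectangle. Their subsequential limits are independent of $y$, are orthonormal, and solve $-f''=\lambda\overline Mf$ with Neumann conditions. Induction on $j$ identifies the limits. Convergence of the energies then gives strong convergence of the gradients.

By (16) and conformality, the leading right singular vector of $J\circ\Theta$ differs from the direction of $\Theta'$ by an angle that tends to zero in measure. The imaginary part of $\Theta'$ is $-\frac12\sin(x/\varepsilon)\sinh(y/\varepsilon)$. This proves the assertion about the angle.

*The transverse derivative.* Reflect evenly in $x$, so that $v_j$ becomes a smooth solution on a cylinder. Let $\chi(S,T)$ be the solution, $2\pi$-periodic in $S$, of
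$$-\Delta\chi=\partial_TM,\qquad\chi(S,\pm1)=0.$$
It is smooth and not identically zero. The function $e_j=\partial_yv_j-\varepsilon\lambda_{j+1}f_j\chi_\varepsilon$ vanishes at $y=\pm\varepsilon$ and satisfies
$$-\Delta e_j=\lambda_{j+1}\,\partial_y\big(M_\varepsilon(v_j-f_j)\big)+O(1),$$
with a uniformly bounded remainder. Multiply by $e_j$, integrate, and use $\|e_j\|_2\le\varepsilon\|\nabla e_j\|_2$. This gives $\|\nabla e_j\|_2\le C(\|v_j-f_j\|_2+\varepsilon)$, so $\|e_j\|_2=o(\varepsilon)$.

Since $4f_1'f_2-f_2'f_1=8\sin^3x$, we conclude from (16) that
$$\partial_xv_1\,\partial_yv_2-\partial_xv_2\,\partial_yv_1=\frac{8\varepsilon}{\overline M}\,\chi_\varepsilon\sin^3x+o(\varepsilon)\quad\text{in }L^1.$$
For $m=3$, the absolute value of the left side is $M_\varepsilon\cdot(s_1s_2)\circ\Theta$. Hence $s_1s_2\ge c\varepsilon$ on a set of measure at least $c$. Adding rows to $J$ does not decrease its singular values, so the same holds for all $m\ge3$.

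For $d>1$, take the product of this domain with $(0,\pi)^{d-1}$. It is a rough tube with $B$ a flat $d$-ball. For large fixed $m$, the span of the first $m$ eigenfunctions contains the two eigenfunctions above and the functions $\sqrt2\cos x_i$ of the $d-1$ new variables. These $d+1$ functions are orthonormal, and their Jacobian is block diagonal. Its determinant has absolute value at least $c\varepsilon$ on a set of measure at least $c$, and this bounds $s_1\cdots s_{d+1}$ from below. ∎
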